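# Power Rates for the Gridge Algorithm with the Gaussian Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the pure greedy algorithm for ridge functions (the gridge algorithm) in the Gaussian weighted $L^2(\mathbf R^d)$, $d\ge2$. Kozarev proved for $d=2$ that polynomial approximation errors $O(n^{-r})$ imply a gridge error $O(\log^{-r}N)$. We show that the error decays like a power of $N$ if the function also lies in the Gaussian weighted $L^p$ for some $p>2$. Let $1/\beta=(d-1)/(2r)+2p/(p-2)$. The worst-case error has the exact order $(N^{-1}\log^{(d-2)/2}N)^\beta$ provided $\beta<\alpha_*=0.182\ldots$, which holds for all $r$ and $d$ when $2<p\le3$. For larger $\beta$ we obtain every exponent below $\alpha_*$. For $p=2$ we give a necessary and sufficient condition for the rate $O(\log^{-r}N)$ among functions whose polynomial errors are $O(\log^{-r}n)$.

## Introduction

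The gridge algorithm repeatedly subtracts from a function its best approximation by one ridge function. It is the population form of projection pursuit regression [4], and its convergence is due to Jones [5]. Maiorov, Oskolkov and Temlyakov [12] obtained power rates on the unit ball in terms of the errors $E_n(f)$ of best polynomial approximation. For the Gaussian weight in the plane, Kozarev [8] proved that
$$E_n(f)=O(n^{-r})\quad\Longrightarrow\quad \|f-G_N(f)\|=O(\log^{-r}N),$$
where $G_N(f)$ is the approximant after $N$ steps. He left higher dimensions open.

Our main result, Theorem 1, shows that the logarithm is caused by the behaviour of $f$ at infinity. In every dimension, adding the assumption $f\in L^p$ for any $p>2$ turns it into a power of $N$. We find the exact worst-case order, including its logarithmic factor, when the exponent $\beta$ above is less than $\alpha_*$. When $\beta\ge\alpha_*$ we have upper and lower bounds of power type, but the exact order remains open.

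Theorem 2 treats $p=2$. Under Kozarev's hypothesis, and under a much weaker one, it computes the upper and lower limits of $\|f-G_N(f)\|\log^rN$ for each individual $f$. His theorem follows in all dimensions, with the best asymptotic constant.

Several ingredients have predecessors. Donoho and Johnstone [3] studied non-greedy ridge approximation for the Gaussian weight in the plane. They compared radial with harmonic functions and observed that good tail behaviour improves the rate. The exponentially small correlation between harmonic polynomials and ridge functions is known in all dimensions in the language of symmetric tensors [9].

For general dictionaries, rates on the convex hull of the dictionary were proved by DeVore and Temlyakov [2], Konyagin and Temlyakov [7], and Sil'nichenko [13], who reached the exponent $\alpha_*$. Klusowski and Siegel [6] showed that it cannot be increased in that generality. Livshits [10, 11] obtained optimal rates on certain larger classes. Our Lemma 2 is an auxiliary estimate in this line, and we prove it in the form we need.

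## Preliminaries

Let $d\ge2$ and $d\mu=e^{-\pi|x|^2}dx$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. The distance in $L^2(\mu)$ from $f$ to the polynomials of degree at most $n$ is $E_n(f)$. The measure $d\theta$ on $\mathbf S^{d-1}$ has mass one. Positive constants $c,C$, and those implied by $\asymp$, depend only on $d,r,p$ unless indicated otherwise.

Let $\mathcal RF(\theta,t)$ be the integral of $F$ over the hyperplane $x\cdot\theta=t$, and let $\widehat F(\xi)=\int F(x)e^{-2\pi ix\cdot\xi}dx$. For $F\in L^1(dx)$ the Fourier slice theorem gives
$$\int_{\mathbf R}|\mathcal RF(\theta,t)|^2dt=\int_{\mathbf R}|\widehat F(s\theta)|^2ds. \tag{1}$$
Let $P_\theta$ be the orthogonal projection of $L^2(\mu)$ onto the ridge functions $w(x\cdot\theta)$. The profile of $P_\theta g$ is $e^{\pi t^2}\mathcal R(e^{-\pi|x|^2}g)(\theta,t)$, see [8, Lemma 2]. Hence
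$$\|P_\theta g\|^2=\int_{\mathbf R}e^{\pi t^2}\,|\mathcal R(e^{-\pi|x|^2}g)(\theta,t)|^2dt. \tag{2}$$
Put $\rho(g)=\max_\theta\|P_\theta g\|$. The maximum exists because rotations act strongly continuously. By (1) and (2), it vanishes only for $g=0$.

The gridge algorithm is
$$f_0=f,\qquad f_{j+1}=f_j-P_{\theta_j}f_j,\qquad G_N(f)=f-f_N,$$
where $\theta_j$ is any direction with $\|P_{\theta_j}f_j\|=\rho(f_j)$. All results hold for every such choice. Write
$$\rho_j=\rho(f_j),\qquad S_N=\sum_{j<N}\rho_j .$$
Since $\|f_{j+1}\|^2=\|f_j\|^2-\rho_j^2$, we have $S_N\le\sqrt N\|f\|$.

Let $|h|_*$ be the least $B\in[0,\infty]$ such that $|\langle h,g\rangle|\le B\rho(g)$ for all $g\in L^2(\mu)$. This functional is subadditive, and $|W|_*\le\|W\|$ for a ridge function $W$. Thus $|G_N(f)|_*\le S_N$. Testing $f_N$ against a function $v$ therefore gives
$$\|f_N\|\ge\|v\|-\sqrt N\,\|f\|\,\frac{\rho(v)}{\|v\|}\qquad\text{if }\langle f,v\rangle=\|v\|^2>0. \tag{3}$$
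Upper bounds will come from the nonincreasing function
$$\sigma(f,X)=\inf\{\|f-h\|:\ |h|_*\le X\}\le\|f\|.$$

Finally, let
$$\Phi(\gamma)=\gamma\Big[(1+\gamma)^{1/(2+\gamma)}\Big(1+\frac1{1+\gamma}\Big)-1\Big].$$
Then $\Phi(1)<1<\Phi(6/5)$. Let $\gamma_*=1.152\ldots$ be the first root of $\Phi=1$ in $(1,6/5)$. Sil'nichenko's exponent is
$$\alpha_*=\frac{\gamma_*}{2(2+\gamma_*)}=0.182\ldots$$

## Fourier-Hermite Analysis in $L^2(\mu)$

Let $H_n$ be the orthonormal Hermite polynomials for the weight $e^{-\pi t^2}$. Let $\mathcal H_n$ consist of the $d$-variate polynomials of degree at most $n$ that are orthogonal to all polynomials of degree less than $n$, and let $\Pi_n$ be the projection onto $\mathcal H_n$. The relation $H_n'=\sqrt{2\pi n}\,H_{n-1}$ gives, for polynomials and for $g\in C_c^\infty$,
$$\|\nabla^kg\|^2=(2\pi)^k\sum_n n(n-1)\cdots(n-k+1)\|\Pi_ng\|^2. \tag{4}$$

Let $\mathcal Y_k$ be the space of spherical harmonics of degree $k$. For $0\le k\le n$ with $n-k$ even, put
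$$\mathcal H_{n,k}=\Big\{\int Y(\theta)H_n(x\cdot\theta)\,d\theta:\ Y\in\mathcal Y_k\Big\},\qquad
\lambda_{n,k}=\frac{n!\,\Gamma(d/2)}{2^n\,\Gamma(\frac{n-k}2+1)\,\Gamma(\frac{n+k+d}2)} .$$
Denote the projection onto $\mathcal H_{n,k}$ by $\Pi_{n,k}$. The next lemma collects standard facts and is proved in the Appendix. For $d=2$, formula (5) is the computation in [8, Lemma 4].

**Lemma 1.** *The space $L^2(\mu)$ is the orthogonal sum of the $\mathcal H_{n,k}$, and $\mathcal H_{n,n}$ consists of the homogeneous harmonic polynomials of degree $n$. For every $g\in L^2(\mu)$,*
$$\int\|P_\theta g\|^2d\theta=\sum_{n,k}\lambda_{n,k}\|\Pi_{n,k}g\|^2. \tag{5}$$
*If $g$ is a polynomial of degree at most $n$, then*
$$\rho(g)^2\le(n+1)^{d-1}\int\|P_\theta g\|^2d\theta. \tag{6}$$

For $r>0$ and $2<p\le\infty$ define
$$\mathcal F_{r,p}=\{f:\ \|f\|_p\le1,\ E_n(f)\le n^{-r}\text{ for all }n\ge1\},$$
$$q=\frac12-\frac1p,\qquad \frac1\beta=\frac{d-1}{2r}+\frac1q,\qquad \varepsilon_N=\Big(\frac{\log^{(d-2)/2}N}{N}\Big)^{\beta}.$$
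Note that $0<\beta<q\le1/2$.

**Theorem 1.** *Let $d\ge2$, $r>0$, $2<p\le\infty$ and $N\ge2$.*

*(a) If $\beta<\alpha_*$, then $\|f-G_N(f)\|\le C\varepsilon_N$ for all $f\in\mathcal F_{r,p}$.*

*(b) If $\beta\ge\alpha_*$, then $\|f-G_N(f)\|\le C_\alpha N^{-\alpha}$ for all $f\in\mathcal F_{r,p}$ and all $\alpha<\alpha_*$.*

*(c) For every value of $\beta$ there is a real $f\in\mathcal F_{r,p}$, depending on $N$, with $\|f-G_N(f)\|\ge c\,\varepsilon_N$.*

The condition $\beta<\alpha_*$ holds for every $r$ if $p\le3$, and for every $p>2$ if $r\le(d-1)/7$. For example, for $d=2$ and $p=3$ the exact order is $N^{-2r/(12r+1)}$.

For the case $p=2$ define
$$\Omega(f,T)=\Big(\sum_{\lambda_{n,k}<1/T}\|\Pi_{n,k}f\|^2\Big)^{1/2},\qquad T\ge1 .$$

**Theorem 2.** *Let $d\ge2$, $r>0$ and $f\in L^2(\mu)$.*

*(a) Suppose $E_n(f)=O(\log^{-r}n)$. Then $\|f-G_N(f)\|=O(\log^{-r}N)$ if and only if $\Omega(f,T)=O(\log^{-r}T)$.*

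*(b) Suppose $E_n(f)=o(\log^{-r}n)$. Then $\|f-G_N(f)\|\log^rN$ and $\Omega(f,N)\log^rN$ have the same upper limit and the same lower limit.*

*(c) Suppose $E_n(f)=O(n^{-r})$. Then*
$$\limsup_{N\to\infty}\,(\log_2N)^r\|f-G_N(f)\|\le\limsup_{n\to\infty}\,n^rE_n(f),$$
*with equality if $f$ lies in the closed span of the harmonic polynomials.*

**Remark.** The argument of [8] controls each space $\mathcal H_n$ by its smallest eigenvalue $\lambda_{n,n}$, which is exponentially small. We instead decompose $f$ by both frequency and distance from the origin. A piece of frequency $\Lambda$ located where $\pi|x|^2\approx l$ satisfies $|h|_*\lesssim\Lambda^{(d-1)/2}e^{l/2}\|h\|$. Smoothness limits the relevant $\Lambda$, integrability limits the relevant $l$, and balancing the two gives $\beta$. For the lower bound we place bumps with random signs on one thin spherical shell.

## Proofs

We first bound the gridge error in terms of $\sigma$. The use of the sums $S_N$ comes from [2], and the passage to $\alpha_*$ is modelled on [7, 13].

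**Lemma 2.** *Let $f\in L^2(\mu)$, $X>0$ and $N\ge1$. Then*
$$\|f_N\|^2\le\frac14\int_0^1u^{-3/4}\sigma(f,uX)^2du+\frac{4X^2}N, \tag{7}$$
*and for $1\le\gamma<\gamma_*$,*
$$\|f_N\|^2\le C_\gamma\Big(\int_0^1u^{\gamma-1}\sigma(f,uX)^2du+\frac{X^2}N\Big). \tag{8}$$

*Proof.* Write $\sigma(x)=\sigma(f,x)$. We may assume $f_N\ne0$, so that $\rho_j>0$ for $j<N$. Let $i\le j$. Since $|f_i-f_j|_*\le S_j-S_i$,
$$|\langle f_i,f_j\rangle|\ge\|f_i\|^2-\rho_i(S_j-S_i).$$
If $|h|_*\le B$, the decomposition $f_i=(f-h)+(h-G_i(f))$ gives
$$|\langle f_i,f_j\rangle|\le\|f-h\|\,\|f_i\|+\rho_j(B+S_i).$$
Consequently
$$\|f_i\|^2\le\rho_i(S_j-S_i)+\rho_j(B+S_i)+\sigma(B)\|f_i\|. \tag{9}$$
Taking $j=i$ we get
$$\|f_i\|^2\le\sigma(B)^2+2\rho_i(B+S_i). \tag{10}$$

Put $L=1$ when proving (7), and $L=(1+\gamma)^{1/(2+\gamma)}$ when proving (8). If $S_N\le LX$, then $\rho_i\le LX/N$ for some $i<N$. By (10) with $B=X$,
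$$\|f_N\|^2\le\sigma(X)^2+2L(L+1)X^2/N .$$
This suffices because $\sigma$ is nonincreasing.

Suppose now that $S_N>LX$. Let $e$ be the piecewise linear function on $[0,S_N]$ with $e(S_j)=\|f_j\|^2$. Then $\varrho=-e'$ equals $\rho_j$ on $(S_j,S_{j+1})$, and $\|f_N\|^2\le e(X)$. By (10) with $B=x$, we have $e(x)\le\sigma(x)^2+4x\varrho(x)$ almost everywhere. Equivalently, $(x^{1/4}e)'\le\frac14x^{-3/4}\sigma^2$. Integration over $[0,X]$ proves (7).

For (8), fix $0<\eta<1$. Let $x\le X$, $x\in(S_i,S_{i+1})$ and $Lx\in(S_j,S_{j+1})$. Apply (9) with $B=\eta x$, together with
$$\sigma(B)\|f_i\|\le\eta\|f_i\|^2+\frac{\sigma(B)^2}{4\eta},\qquad e(x)=\|f_i\|^2-\rho_i(x-S_i).$$
Since $S_j-S_i-(1-\eta)(x-S_i)\le(L-1+\eta)x$, we obtain
$$(1-\eta)e(x)\le(L-1+\eta)\,x\varrho(x)+(1+\eta)\,x\varrho(Lx)+\frac{\sigma(\eta x)^2}{4\eta}. \tag{11}$$
Let $I=\int_0^Xx^{\gamma-1}e(x)dx$. Integration by parts, and the bound $0\le e\le e(X)$ on $[X,LX]$, give
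$$\int_0^Xx^\gamma\varrho(x)dx=\gamma I-X^\gamma e(X),\qquad
\int_0^Xx^\gamma\varrho(Lx)dx\le\frac{\gamma I+(L^\gamma-1)X^\gamma e(X)}{L^{\gamma+1}}.$$
Multiplying (11) by $x^{\gamma-1}$ and integrating, we find
$$A_\eta I+B_\eta X^\gamma e(X)\le\frac1{4\eta}\int_0^Xx^{\gamma-1}\sigma(\eta x)^2dx,$$
where
$$A_\eta=1-\eta-\gamma(L-1+\eta)-\frac{\gamma(1+\eta)}{L^{\gamma+1}},\qquad
B_\eta=L-1+\eta-(1+\eta)\frac{1-L^{-\gamma}}L .$$
We have $A_0=1-\Phi(\gamma)>0$. Also $B_0>0$, because $1-L^{-\gamma}\le\gamma(L-1)$ and $\gamma<6/5<2^{5/16}\le L$. Choose $\eta=\eta(\gamma)>0$ so that both coefficients stay positive. The substitution $\eta x=uX$ now gives (8). ∎

The next estimate is a form of the classical Radon inversion formula.

**Lemma 3.** *If $h\in L^2(dx)$, then $|h|_*\le C\,\big\||\xi|^{(d-1)/2}\widehat h\big\|_{L^2(d\xi)}$.*

*Proof.* Let $g\in L^2(\mu)$ and $F=e^{-\pi|x|^2}g\in L^1(dx)\cap L^2(dx)$. By (1) and (2), $\int|\widehat F(s\theta)|^2ds\le\rho(g)^2$ for every $\theta$. Averaging over $\theta$ gives $\int|\widehat F|^2|\xi|^{1-d}d\xi\le C\rho(g)^2$. Apply the Cauchy–Schwarz inequality to $\langle h,g\rangle=\int\widehat h\,\overline{\widehat F}\,d\xi$. ∎

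The next two lemmas use the same parameters. For a large real $\ell$ put
$$m=\ell^{(d-2)/2}e^{-\ell},\qquad\tau=m^q,\qquad\delta=\tau^{1/(2r)},\qquad T=\delta^{1-d}e^\ell .$$
Then
$$T=\tau^{-1/\beta}\ell^{(d-2)/2},\qquad \ell\asymp\log T\asymp\log(1/\delta),\qquad\tau\asymp\varepsilon_T. \tag{12}$$
Fix also an integer $M\ge4r$.

**Lemma 4.** *For all large $\ell$ and all $f\in\mathcal F_{r,p}$, we have $\sigma(f,C\tau\sqrt T)\le C\tau$.*

*Proof.* *Localization in space.* Take $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\sum_{l\in\mathbf Z}\chi(t-l)=1$. For integers $l\ge0$ put
$$\chi_l(x)=\chi(\pi|x|^2-l),\qquad u_l=\chi_lf,\qquad m_l=(l+1)^{(d-2)/2}e^{-l}.$$
Then $f=\sum u_l$ and $\mu(\operatorname{supp}\chi_l)\le Cm_l$. Hölder's inequality gives $\|u_l\|\le Cm_l^q$. For any $u$ supported where $\pi|x|^2=l+O(1)$,
$$\|u\|_{L^2(dx)}\asymp e^{l/2}\|u\|. \tag{13}$$

Let $j\ge j_l:=\lceil\log_2(l+1)\rceil$ and $P=\sum_{n\le4^j}\Pi_nf$. Then $\|\chi_l(f-P)\|\le4^{-jr}$. Summation over dyadic blocks gives
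$$\sum_{n\le4^j}n^M\|\Pi_nf\|^2\le C4^{j(M-2r)}.$$
By (4), Hölder's inequality and $\|f\|\le1$, it follows that $\|\nabla^kP\|\le C2^{jk(M-2r)/M}$ for $0\le k\le M$. Since $l+1\le2^j$ and $M\ge4r$, we also have
$$|\nabla^k\chi_l|\le C(l+1)^{k/2}\le C2^{jk(M-2r)/M}.$$
Leibniz's rule yields $\|\nabla^M(\chi_lP)\|\le C2^{j(M-2r)}$. Write $u_l=\chi_l(f-P)+\chi_lP$ and use (13). Together with the bound on $\|u_l\|$, this gives
$$\big\|\min(1,|2^{-j}\xi|^M)\,\widehat{u_l}\big\|_{L^2(d\xi)}\le Ce^{l/2}b_{l,j},\qquad b_{l,j}:=\min(m_l^q,4^{-jr}). \tag{14}$$

*Localization in frequency.* Take a smooth $\varphi$ supported in the unit ball with $\widehat\varphi(\xi)=1+O(|\xi|^M)$. Put $\varphi_j=2^{jd}\varphi(2^j\cdot)$ and
$$u_{l,j_l}=\varphi_{j_l}*u_l,\qquad u_{l,j}=(\varphi_j-\varphi_{j-1})*u_l\quad(j>j_l).$$
Then $u_l=\sum_{j\ge j_l}u_{l,j}$. The convolutions enlarge the support by at most $1/(l+1)$, so (13) applies to every $u_{l,j}$. We claim that
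$$\|u_{l,j}\|\le Cb_{l,j},\qquad |u_{l,j}|_*\le C2^{j(d-1)/2}e^{l/2}b_{l,j}. \tag{15}$$
For $j>j_l$ this follows from (14), Lemma 3 and
$$(1+|\xi|)^{(d-1)/2}|\widehat\varphi(\xi)-\widehat\varphi(2\xi)|\le C\min(1,|\xi|^M).$$
For $j=j_l$ we have $m_l^q\le C(l+1)^{-2r}\le C4^{-j_lr}$, so $\|u_l\|\le Cb_{l,j_l}$. Then (15) follows from Lemma 3 and the boundedness of $(1+|\xi|)^{(d-1)/2}\widehat\varphi$.

*Summation.* Put
$$s=l-\ell,\qquad t=(d-1)\log(2^j\delta),\qquad\kappa=\frac{2r}{d-1}.$$
In these variables,
$$2^{j(d-1)/2}e^{l/2}=\sqrt T\,e^{(s+t)/2},\qquad b_{l,j}\le C\tau(2+|s|)^de^{-\max(qs,\kappa t)}.$$
Let $h$ be the finite sum of the $u_{l,j}$ with $s+t\le0$. By (15),
$$\|f-h\|+\frac{|h|_*}{\sqrt T}\le C\tau\sum_{l,j}(2+|s|)^de^{-\Psi(s,t)},$$
where
$$\Psi(s,t)=\max(qs,\kappa t)+\tfrac12\max(0,-s-t).$$
If $s+t\ge0$ and $(s,t)\ne0$, then $\Psi>0$. If $s+t<0$, the identity $\beta/q+\beta/\kappa=1$ gives $\max(qs,\kappa t)\ge\beta(s+t)$, so $\Psi\ge(\frac12-\beta)|s+t|>0$. Since $\Psi$ is continuous and positively homogeneous, $\Psi\ge c(|s|+|t|)$. The points $(s,t)$ lie in a translate of a fixed lattice. The last sum is therefore bounded uniformly in $\ell$. ∎

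**Lemma 5.** *For all large $\ell$ there is a real $f\in\mathcal F_{r,p}$ with $\|f\|\ge c\tau$ and $\rho(f)\le C\|f\|/\sqrt T$.*

*Proof.* *Construction.* Define $R$ by $\pi R^2=\ell$. We may assume $R\ge1$ and $R^2\delta\le1$. Take a maximal $(4\delta/R)$-separated set $\omega_1,\dots,\omega_J$ in $\mathbf S^{d-1}$, so that $J\asymp(R/\delta)^{d-1}$. Consider the cylinders
$$Z_i=\{s\omega_i+y:\ R\le s\le R+1/R,\ y\perp\omega_i,\ |y|\le\delta\}.$$
They are disjoint, since $x/|x|$ is within $\delta/R$ of $\omega_i$ for $x\in Z_i$. On each of them $\ell\le\pi|x|^2\le\ell+C$.

Put $V=m/T$. By (12), both $J$ and $1/V$ are bounded by fixed powers of $1/\delta$, while $R^2\asymp\log(1/\delta)$. We can therefore fix an integer $K\ge1$ with
$$J(R^2\delta)^{2K}=o(\sqrt V),\qquad\ell\to\infty. \tag{16}$$
Take a nonzero real $\zeta_1\in C_c^\infty(0,1)$ and a nonzero real smooth radial $\zeta_0$ supported in the unit ball of $\mathbf R^{d-1}$. Let $\zeta_2=\Delta^K\zeta_0$, and define
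$$F_i(s\omega_i+y)=\zeta_1(R(s-R))\,\zeta_2(y/\delta),\qquad\phi_i=e^{\pi|x|^2-\ell}F_i,\qquad v=\sum_{i=1}^J\epsilon_i\phi_i,$$
with signs $\epsilon_i=\pm1$ to be chosen. We have $\|\phi_i\|^2\asymp\mu(Z_i)\asymp e^{-\ell}\delta^{d-1}/R$, and the union of the cylinders has measure $\asymp m$. For every choice of signs,
$$\|v\|\asymp m^{1/2},\qquad\|v\|_p\le Cm^{1/p},\qquad|\nabla^kv|\le C\delta^{-k}\quad(0\le k\le M).$$
By (4),
$$E_n(v)\le Cm^{1/2}\min\big(1,(n\delta^2)^{-M/2}\big)\le Cm^{1/2}(n\delta^2)^{-r}=Cm^{1/p}n^{-r}.$$
Thus $f=cm^{-1/p}v$ lies in $\mathcal F_{r,p}$ and has norm $\asymp\tau$. It remains to find signs for which $\rho(v)\le C\sqrt V$.

*One bump.* Fix $\theta$ and put $a_i=|\theta\cdot\omega_i|/(R\delta)$. Let $\theta'$ be the component of $\theta$ orthogonal to $\omega_i$. Then
$$|\widehat F_i(u\theta/\delta)|=R^{-1}\delta^{d-1}|\widehat\zeta_1(ua_i)|\,|\widehat\zeta_2(u\theta')|.$$
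Let $D=1+|u|(a_i+|\theta'|)$. Since $a_i+|\theta'|\ge1$, we have $D\ge1+|u|$ and $D\ge|u|(1+a_i)/2$. Also $|\widehat\zeta_2(z)|=C|z|^{2K}|\widehat\zeta_0(z)|$, and $\widehat\zeta_0,\widehat\zeta_1$ decay rapidly. Hence
$$|\widehat\zeta_1(ua_i)\,\widehat\zeta_2(u\theta')|\le C|u|^{2K}D^{-2K-1}\le C(1+a_i)^{-2K}(1+|u|)^{-1}.$$
By (1) and (2),
$$\|P_\theta\phi_i\|^2\le Ce^{-2\ell}R^{-2}\delta^{2d-3}(1+a_i)^{-4K}\max_{x\in Z_i}e^{\pi(x\cdot\theta)^2}. \tag{17}$$
Let $I_\theta=\{i:|\theta\cdot\omega_i|\le1/R\}$. For $i\notin I_\theta$ we have $a_i\ge1/(R^2\delta)$, and the maximum in (17) is at most $Ce^\ell$. By (16),
$$\sum_{i\notin I_\theta}\|P_\theta\phi_i\|\le CJ(R^2\delta)^{2K}\le\sqrt V. \tag{18}$$

*The remaining bumps.* For $i\in I_\theta$ we have $|x\cdot\theta|\le3$ on $Z_i$. Let $Q$ be the Gram matrix of the functions $P_\theta\phi_i$, $i\in I_\theta$. Comparing the areas of disjoint caps with the area of a band shows that at most $CkR\delta J$ indices satisfy $a_i\le k$, for $k\ge1$. Hence $\sum_i(1+a_i)^{-4K}\le CR\delta J$, and (17) gives
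$$\operatorname{tr}Q\le Ce^{-2\ell}R^{d-2}\delta^{d-1}\asymp V.$$
Next let $h=\sum_{i\in I_\theta}z_i\phi_i$. On its support, $x=t\theta+y$ with $y\perp\theta$ and $\pi|y|^2\ge\ell-9\pi$. The set of such $y$ has $(d-1)$-dimensional Gaussian measure at most $CR^{d-3}e^{-\ell}$. The Cauchy–Schwarz inequality on each hyperplane $x\cdot\theta=t$ gives
$$\|P_\theta h\|^2\le CR^{d-3}e^{-\ell}\|h\|^2\le CR^{d-4}e^{-2\ell}\delta^{d-1}|z|^2 .$$
So there is a constant $C_1$, independent of $\theta$ and $\ell$, such that
$$\operatorname{tr}Q\le C_1V,\qquad\|Q\|_{\rm op}\le C_1V/R^2. \tag{19}$$

*Choice of signs.* Let the signs be independent and symmetric, and let $\epsilon=(\epsilon_i)_{i\in I_\theta}$. Let $z$ be an independent standard Gaussian vector, and put $s=R^2/(4C_1V)$. Then $s\|Q\|_{\rm op}\le1/4$. Using $\cosh u\le e^{u^2/2}$, we get
$$\mathbb E\,e^{s\epsilon^\top Q\epsilon}=\mathbb E\,e^{\sqrt{2s}\,z^\top Q^{1/2}\epsilon}\le\mathbb E\,e^{sz^\top Qz}=\det(I-2sQ)^{-1/2}\le e^{2s\operatorname{tr}Q}\le e^{R^2/2}.$$
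By Markov's inequality and (18), for every $B>0$,
$$\mathbb P\big(\|P_\theta v\|>(1+2\sqrt{C_1B})\sqrt V\big)\le e^{-(B-1/2)R^2}. \tag{20}$$

Any direction $\theta$ can be taken to another direction $\tilde\theta$ by a rotation $U$ with $\|U-I\|_{\rm op}=|\theta-\tilde\theta|$. Therefore
$$\big|\|P_{\tilde\theta}v\|-\|P_\theta v\|\big|\le\|v\circ U-v\|\le CR\delta^{-1}|\theta-\tilde\theta|.$$
It thus suffices to control $\|P_\theta v\|$ on a net of mesh $\delta\sqrt V/R$. By (12), such a net can be chosen with at most $e^{C_2R^2}$ points. Taking $B=C_2+1$ in (20) and summing over the net produces signs with $\rho(v)\le C\sqrt V$. ∎

**Proof of Theorem 1.** By the monotonicity of $\|f_N\|$, it is enough to consider large $N$. Put $\nu=4\beta/(1-2\beta)$, so that $\beta<\alpha_*$ is equivalent to $\nu<\gamma_*$. By (12), $\tau\sqrt T=\tau^{-2/\nu}\ell^{(d-2)/4}$. This quantity is continuous in $\ell$, and its logarithm is $\asymp\ell$. Lemma 4 and the bound $\sigma\le1$ therefore give
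$$\sigma(f,x)^2\le C\Big(\frac{\log^{(d-2)/4}(x+2)}x\Big)^{\nu},\qquad x>0,\quad f\in\mathcal F_{r,p}. \tag{21}$$
Now choose $\ell$ so that $T=N$. Then $\tau\asymp\varepsilon_N$.

(a) Choose $\gamma\in[1,\gamma_*)$ with $\gamma>\nu$. Insert (21) in (8) with $X=\tau\sqrt N$. Both terms are at most $C\tau^2$.

(b) Let $1\le\gamma'<\gamma<\gamma_*$. Since $\gamma'<\nu$, inequality (21) and $\sigma\le1$ give $\sigma(f,x)^2\le C_{\gamma'}x^{-\gamma'}$. Inequality (8) with $X=N^{1/(2+\gamma')}$ yields $\|f_N\|\le C_{\gamma'}N^{-\gamma'/(2(2+\gamma'))}$. The exponent tends to $\alpha_*$ as $\gamma'\to\gamma_*$.

(c) This time choose $\ell$ so that $T=4C^2N$, where $C$ is the constant of Lemma 5. For the function $f$ of that lemma, (3) with $v=f$ gives $\|f_N\|\ge\|f\|/2\ge c\,\varepsilon_N$. ∎

**Proof of Theorem 2.** We may assume $\|f\|=1$. We first show that for $0<\epsilon<1$ and $n=\lfloor N^{\epsilon/(2d)}\rfloor$,
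$$\Omega(f,N^{1+\epsilon})-E_n(f)-2^{d/2}N^{-\epsilon/4}\ \le\ \|f_N\|\ \le\ \Omega(f,N^{1-\epsilon})+3N^{-\epsilon/32}. \tag{22}$$

Let $\Pi^T$ be the sum of the projections $\Pi_{j,k}$ with $\lambda_{j,k}\ge1/T$. By (5), $\|\Pi^Tg\|\le\sqrt T\rho(g)$ for every $g$. Hence $|\Pi^Tf|_*\le\sqrt T$, and so $\sigma(f,\sqrt T)\le\Omega(f,T)$. Apply (7) with $X=N^{1/2-\epsilon/4}$ and split the integral at $u=N^{-\epsilon/4}$. This gives
$$\|f_N\|^2\le\Omega(f,N^{1-\epsilon})^2+N^{-\epsilon/16}+4N^{-\epsilon/2},$$
which proves the upper bound in (22).

For the lower bound let $T=N^{1+\epsilon}$ and $v=\sum_{j\le n}\Pi_j(f-\Pi^Tf)$. Then
$$\langle f,v\rangle=\|v\|^2,\qquad\|v\|\ge\Omega(f,T)-E_n(f).$$
If $v=0$ there is nothing to prove. Otherwise (5) and (6) give
$$\frac{\rho(v)^2}{\|v\|^2}\le\frac{(n+1)^{d-1}}T\le2^dN^{-1-\epsilon/2},$$
and (3) completes the proof of (22).

The function $\Omega(f,\cdot)$ is monotone, and $\log(N+1)/\log N\to1$. So the upper and lower limits of $\Omega(f,T)\log^rT$ are the same along the real numbers as along any sequence $T=N^a$ with $a>0$. Multiply (22) by $\log^rN$. Taking $\epsilon=1/2$ proves (a). Letting $N\to\infty$ and then $\epsilon\to0$ proves (b).

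For (c), observe that
$$\frac{\lambda_{n,k+2}}{\lambda_{n,k}}=\frac{n-k}{n+k+d}<1,\qquad\frac{\lambda_{n+1,n+1}}{\lambda_{n,n}}=\frac{n+1}{2n+d}.$$
The second ratio is less than one and tends to $1/2$. Let $n(T)$ be the largest $n$ with $\lambda_{n,n}\ge1/T$. Then $n(T)\sim\log_2T$, and $n(T)$ takes every nonnegative integer value. Moreover $\Omega(f,T)\le E_{n(T)}(f)$, with equality when $f\in\bigoplus_n\mathcal H_{n,n}$. Now (c) follows from (b). ∎

The restriction $\beta<\alpha_*$ enters only through (8), since Lemmas 4 and 5 hold for every $\beta$. In view of [6], an exponent larger than $\alpha_*$ in Theorem 1(b) would require replacing (8) by an estimate specific to ridge functions.

## Appendix

**Proof of Lemma 1.** By rotation invariance, $H_n(x\cdot\theta)\in\mathcal H_n$. We use the standard identity (see the Appendix of [8])
$$\langle H_n(x\cdot\theta),H_n(x\cdot\omega)\rangle=(\theta\cdot\omega)^n .$$
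Define $U_n:L^2(\mathbf S^{d-1})\to\mathcal H_n$ by $U_nY=\int Y(\theta)H_n(x\cdot\theta)d\theta$. Its adjoint sends $g$ to the Hermite moment $a_n(g,\theta)=\langle g,H_n(x\cdot\theta)\rangle$. The operator $U_n^*U_n$ has kernel $(\theta\cdot\omega)^n$. By the Funk–Hecke and Rodrigues formulas [1], it acts on $\mathcal Y_k$ as multiplication by
$$\frac{\Gamma(d/2)}{\sqrt\pi\,2^k\,\Gamma(k+\frac{d-1}2)}\int_{-1}^1\Big(\frac{d^k}{dt^k}t^n\Big)(1-t^2)^{k+(d-3)/2}dt .$$
This number equals $\lambda_{n,k}$ if $k\le n$ and $n-k$ is even, and it is zero otherwise. Hence the spaces $\mathcal H_{n,k}=U_n\mathcal Y_k$ are orthogonal, and $U_nU_n^*$ acts on $\mathcal H_{n,k}$ as multiplication by $\lambda_{n,k}$. Their dimensions add up to $\binom{n+d-1}{d-1}=\dim\mathcal H_n$. Since polynomials are dense in $L^2(\mu)$, this proves the decomposition.

If $Y\in\mathcal Y_n$, only the leading term of $H_n$ contributes to $U_nY$. Thus $U_nY$ is a nonzero constant times $|x|^nY(x/|x|)$, which identifies $\mathcal H_{n,n}$.

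The functions $H_n(x\cdot\theta)$, $n\ge0$, form an orthonormal basis of the range of $P_\theta$. Therefore
$$\|P_\theta g\|^2=\sum_n|a_n(g,\theta)|^2 ,$$
and integration over $\theta$ gives (5).

Finally, $a_j(g,\cdot)$ lies in a rotation invariant space of dimension $\binom{j+d-1}{d-1}\le(j+1)^{d-1}$. On the diagonal, the reproducing kernel of this space is constant and equal to the dimension. Hence
$$|a_j(g,\theta)|^2\le(j+1)^{d-1}\int|a_j(g,\omega)|^2d\omega .$$
Summing over $j\le n$ proves (6). ∎
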